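# Fast Unitary $T$-designs from Local Random Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary $T$-designs are a standard measure of the randomness produced by quantum dynamics. Circuits of two-qubit gates on $n$ qubits need depth nearly linear in $T$ to form one, and previous estimates for Brownian circuits also grow at least linearly in $T$. We show that Brownian circuits are much faster. Their Hamiltonian is a sum of all Pauli strings of weight at most $k$, with white-noise coefficients normalized so that each qubit decoheres at a constant rate. For fixed $k\ge2$ and $\delta>0$, they form $\varepsilon$-approximate $T$-designs in diamond norm (parallel, forward queries) in time $\Theta(\log(n/\varepsilon))$ for every $T\le n^{k-1-\delta}$. The exponent $k-1$ is optimal. For $k=2$, constant error and $T\le n^2/\log^4n$, the design time is $\sqrt{1+T/n}$ up to polylogarithmic factors. In this range the design order grows *quadratically* with time. The proof bounds the entropy production of the dynamics through a rigidity principle for an auxiliary spin Hamiltonian.

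## I. Introduction

An ensemble of unitaries is a $T$-design if $T$ copies of a sample look like $T$ copies of a Haar random unitary. Designs replace Haar randomness in many quantum protocols. In many-body physics they measure chaos and certify circuit complexity [BCH+21].

For random circuits the rate of design formation is now well understood. Brandão, Harrow and Horodecki proved convergence in depth polynomial in $T$ [BHH16], and Chen et al. made the dependence nearly linear [CHH+24]. Li recently showed that all-to-all random circuits need $\Theta(n(T+\log(n/\varepsilon)))$ gates to reach relative error $\varepsilon$, for $T\le4^n$ [Li26]. Even in diamond norm, counting shows that $\tilde\Omega(nT)$ gates are necessary, so each layer adds only about one order.

Chen, Docter, Xu, Bouland and Hayden proposed collecting randomness in *sums* [CDX+24]. They showed that two constant-time evolutions, each under a sum of $O(T^2)$ random matrices, form a $T$-design. Their summands are nonlocal and are built from designs of order $\log T$. This leaves open whether sums give any advantage for few-body Hamiltonians.

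The basic test case is the Brownian circuit of Lashkari, Stanford, Hastings, Osborne and Hayden [LSH+13], a standard model of fast scrambling. Onorati et al. proved that dynamics of this kind form designs in time polynomial in $n$ and $T$ [OBK+17]. Jian, Bentsen and Swingle argued from the frame potential that time of order $nT$ suffices [JBS22]. Guo, Sasieta and Swingle found a time linear in $T$ for the trace norm of the moment operator [GSS24]. These criteria are much more demanding than the diamond norm, and we find that the diamond norm follows a different law.

### A. Our Results

**Theorem (Informal).** *Fix $k\ge2$, and consider designs with constant error in diamond norm.*

1. *The $k$-local Brownian circuit forms a $T$-design in time $\Theta(\log n)$ for every $T\le n^{k-1-\delta}$, where $\delta>0$ is fixed.*
2. *For $n^{k-1}\le T\le2^{n/2}$, it needs time $\tilde\Omega(\sqrt{T/n^{k-1}})$.*
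3. *For $k=2$ and $T\le n^2/\log^4n$, time $\tilde O(\sqrt{1+T/n})$ suffices.*

Thus a design of polynomial order costs only a constant factor more time than a $1$-design. The order $n^{k-1}$ is the number of couplings divided by the number of qubits. In the two-body model, the order reached at time $t$ is $\tilde\Theta(nt^2)$ for $\log^5n\le t\le\sqrt n$. Both upper bounds imply lower bounds on circuit complexity (Corollary 4).

Our notion of design is the one in the main theorem of [CDX+24]. We make no claim about relative error, adaptive queries or inverse queries.

### B. Overview of the Model

Fix $k\ge2$ and $J_1,\dots,J_k\ge0$ with $J_{k-1},J_k>0$. Let $\mathcal P_w$ be the set of $n$-qubit Pauli strings of weight $w$. Give $P\in\mathcal P_w$ the rate $\gamma_P=J_wn/|\mathcal P_w|$. The Brownian circuit solves the Stratonovich equation
$$dU_t=-i\sum_P\sqrt{\gamma_P}\,P\,U_t\circ dB_P(t),\qquad U_0=\mathbb 1,$$
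with independent standard Brownian motions $B_P$. It is the small-step limit of a product of exponentials of independent Gaussian sums of Pauli strings. The case $(J_1,J_2)=(3/8,9/16)$ is the model of [LSH+13] with time rescaled by $n$.

## II. Proof Sketch

### A. Reducing to Dephasing

Run the same evolution on $T$ copies of the system. The relative entropy between the output and its Haar twirl decreases exactly as fast as the entropy increases. We show that the entropy production controls this relative entropy, which then decays exponentially. Entropy comparisons of this kind were developed by Gao, Junge, LaRacuente and Li [GJLL22] and applied to designs by LaRacuente [LaR25].

It suffices to compare the noise with the twirl over all diagonal unitaries. This step adapts the distinct subspace of [MPSY24] and the Luby–Rackoff construction of [CSBH25].

### B. Each Copy Sees Its Own Noise

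Regard a set $A$ of qubits as controls. If copy $i$ holds the string $x_i$ on $A$, the terms $Z\cdots Z\,\sigma_b$ apply a Gaussian field to its qubit $b$. This field is linear in the vector of degree-$(k-1)$ monomials of $x_i$. For $T\ll n^{k-1}$ these vectors are typically almost orthonormal, so the copies feel almost independent fields.

The controls are in superposition, so we must also destroy the coherence between exponentially many control configurations. Each coherence decays at a rate given by the ground energy of a spin Hamiltonian. We prove that this energy is small only if the two configurations nearly agree up to reordering.

### C. Going Past the Number of Couplings

For $k=2$ and $T\gg n$, the fields on different copies are linearly dependent. However, commutators of noise terms involve degree-two monomials, and there are of order $n^2$ of those. An uncertainty inequality shows that they contribute at relative strength $\sqrt{n/T}$. This gives the quadratic law.

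Finally, the controls must be typical. We deduce this from the design property at a lower order, and raise the order in stages.

## III. Preliminaries

### A. Notation

We write $N=2^n$ and assume $n$ is large. Logarithms are natural. Positive constants $c,C$ may depend on $k$ and the $J_w$, and may change between lines. The Euclidean norm of a vector is $|\cdot|$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Entropy and relative entropy are $S$ and $D$. Standard inequalities are stated in the Appendix as (A1)–(A4).

States live on $T$ copies of the system together with a reference of the same dimension. Let $P^{(T)}=\sum_{i=1}^TP_i$, where $P_i$ acts on copy $i$. Averaging the conjugation by $U_t^{\otimes T}$ gives the channel $e^{t\mathcal L}$, where
$$\mathcal L=\sum_P\gamma_P\mathcal L_P,\qquad \mathcal L_P\rho=-\tfrac12[P^{(T)},[P^{(T)},\rho]].$$
We write $\mathcal H$ for the $T$-fold Haar twirl and $\mathcal D$ for the $T$-fold twirl over diagonal unitaries.

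### B. Definitions

**Definition (Design time).** The ensemble $U_t$ is an *$\varepsilon$-approximate $T$-design* if $\frac12\|e^{t\mathcal L}-\mathcal H\|_\diamond\le\varepsilon$. The first such time is $t_T(\varepsilon)$.

The error is nonincreasing in $t$ and nondecreasing in $T$. Also,
$$\|e^{jt\mathcal L}-\mathcal H\|_\diamond=\|(e^{t\mathcal L}-\mathcal H)^j\|_\diamond\le\|e^{t\mathcal L}-\mathcal H\|_\diamond^j.\tag{1}$$

**Definition (Symmetric state).** A state is *symmetric* if it has full rank and commutes with $v^{\otimes T}\otimes\bar v^{\otimes T}$ for every $v$ generated by single-qubit Clifford gates and permutations of the $n$ qubits.

The evolution preserves symmetry, and it suffices to bound the error on symmetric inputs. Indeed, applying a random $v^{\otimes T}$ to any input and recording $v$ in the reference leaves the error unchanged, by covariance. The resulting state is obtained from the canonical purification of its system marginal by a channel on the reference. That purification has the required invariance, and full rank follows by continuity.

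**Definition (Entropy gain).** For a channel $\Phi\rho=\mathbb E\,u\rho u^\dagger$, let
$$G_\Phi(\rho)=S(\Phi\rho)-S(\rho)=\mathbb E\,D(u\rho u^\dagger\|\Phi\rho).$$
Let $\mathcal I_P(\rho)=\frac{d}{ds}S(e^{s\mathcal L_P}\rho)|_{s=0}\ge0$. The *entropy production* is $\mathcal I=\sum_P\gamma_P\mathcal I_P$.

For symmetric $\rho$, the number $\mathcal I_P(\rho)$ depends only on the weight of $P$. Hence any rates $\gamma'_P\ge0$ supported on weights $k-1$ and $k$ satisfy
$$\sum_P\gamma'_P\mathcal I_P(\rho)\le\frac Cn\Big(\sum_P\gamma'_P\Big)\mathcal I(\rho).\tag{2}$$

We use three properties of the gain.

- **(E1)** A channel commuting with conjugation by every $u$ cannot increase $G_\Phi$, by data processing. In particular, if a projector $\Pi$ commutes with every $u$ and $p=\operatorname{Tr}\Pi\rho$, then $p\,G_\Phi(\Pi\rho\Pi/p)\le G_\Phi(\rho)$.
- **(E2)** If $\mathcal E$ is a twirl over a compact group, then $D(\rho\|\mathcal E\sigma)=G_{\mathcal E}(\rho)+D(\mathcal E\rho\|\mathcal E\sigma)\le G_{\mathcal E}(\rho)+D(\rho\|\sigma)$. In particular, $G_{\mathcal E}(\rho)=D(\rho\|\mathcal E\rho)$.
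- **(E3)** If $\Phi$ is self-adjoint, then $D(\rho\|\Phi^{2j}\rho)\le jG_\Phi(\rho)$.

Property (E3) is from [GJLL22]. Operator concavity of the logarithm gives $D(\rho\|\Phi^2\sigma)\le-S(\rho)-\operatorname{Tr}\Phi\rho\log\Phi\sigma\le G_\Phi(\rho)+D(\rho\|\sigma)$, and one iterates.

## IV. Technical Overview

The following theorems concern the model of Section I.B, with $n$ large and $0<\varepsilon\le1/2$.

**Theorem 1 (Designs at the scrambling time).** *For fixed $\delta>0$ and $T\le n^{k-1-\delta}$,*
$$t_T(\varepsilon)\le C_\delta\log(n/\varepsilon).$$
*For $T\le n^{k-1}/\log^{3k}n$, we have $t_T(\varepsilon)\le C\log\log n\cdot\log(n/\varepsilon)$.*

**Theorem 2 (Quadratic growth).** *If $k=2$ and $T\le n^2/\log^4n$, then*
$$t_T(\varepsilon)\le C\sqrt{1+T/n}\,\log^3n\,\log(n/\varepsilon).$$

**Theorem 3 (Lower bounds).** *If $T\le2^{n/2}$ and $r=T/n^{k-1}$, then*
$$t_T(\varepsilon)\ge c\Big(\log(n/\varepsilon)+\frac{\sqrt r}{\log(2+r)}\Big).$$

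**Corollary 4 (Complexity).** *Let $\mathcal C(t)$ be the least number of two-qubit gates on the $n$ qubits that prepare a state having squared overlap at least $1/2$ with $U_t|0^n\rangle$. For any given $t\ge C\log n\log\log n$, with probability $1-o(1)$,*
$$\mathcal C(t)\ge cn^k/\log^{3k+1}n.$$
*For $k=2$ and any given $t\in[\log^5n,\sqrt n]$, with probability $1-o(1)$ we have $\mathcal C(t)\ge cn^2t^2/\log^9n$.*

We prove Theorems 1 and 2 together, with the following parameters. In each regime, $T$ is restricted as in the corresponding theorem.

| | $a$ | $d$ | $\lambda$ | $\Lambda$ |
|---|---|---|---|---|
| Regime I (Theorem 1) | $\lfloor n/\log^2n\rfloor$ | $k-1$ | $1$ | $1$ |
| Regime II (Theorem 2) | $\lfloor n/2\rfloor$ | $2$ | $C_0\sqrt{1+T/n}$ | $\lambda\log^2n$ |

We first choose a small absolute constant $\eta$, and then a large absolute constant $C_0$.

Let $A=\{1,\dots,a\}$. For $x\in\{\pm1\}^A$, set $x_0=1$ and define the unit vector
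$$\phi_j(x)=\binom{a+1}{j}^{-1/2}\Big(\prod_{i\in K}x_i\Big)_{K\subseteq A\cup\{0\},\,|K|=j}.$$
For a $T$-tuple $\mu$ of such strings, let $W_\mu$ have their vectors $\phi_{k-1}$ as columns, and let $V_\mu$ have their vectors $\phi_d$ as columns. The matrix $W_\mu$ describes the noise, and $V_\mu$ is used to tell tuples apart. They coincide in Regime I.

We also need two functions on the space containing $\phi_d$. In Regime I, set $F(y)=|y|^2$ and $g=0$. In Regime II, put $m=a+1$ and identify this space isometrically with the symmetric $m\times m$ matrices of zero diagonal, so that
$$\phi_2(x)=\sqrt{\tfrac m{m-1}}\,\big(\phi_1(x)\phi_1(x)^\top-\mathbb 1/m\big).\tag{3}$$
For a symmetric matrix $y$ with singular values $s_1\ge s_2\ge\cdots$, set
$$F(y)=\sum_j\min(s_j^2,\lambda^2),\qquad g(y)^2=\sum_j(s_j-\lambda/4)_+^2.$$
Thus $g$ is the distance to the operator-norm ball of radius $\lambda/4$. It is convex and $1$-Lipschitz.

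**Definition (Good tuple).** A tuple $\mu$ is *good* if it satisfies (G1) and, in Regime II, also (G2) and (G3).

- **(G1)** $\|V_\mu^\top V_\mu-\mathbb 1\|\le\eta$.
- **(G2)** $\|W_\mu\|^2\le\lambda^2/C_0$.
- **(G3)** $g(V_\mu\tau)\le\eta|\tau|$ for all $\tau\in\{0,\pm2\}^T$.

The strings of a good tuple are distinct, and goodness ignores their order. We therefore identify a good tuple with a set, listed lexicographically. A symmetric state is *typical* if measuring $A$ in all copies gives a good tuple except with probability at most $n^{-2k-12}$.

The proof rests on three lemmas. The first two show that entropy production controls the distance to the Haar twirl.

**Lemma 5 (From dephasing to Haar).** *If $\rho$ is typical, then $G_{\mathcal H}(\rho)\le3G_{\mathcal D}(\rho)+O(n^{-5})$.*

**Lemma 6 (Local sums dephase).** *If $\rho$ is typical, then $G_{\mathcal D}(\rho)\le C\Lambda\,\mathcal I(\rho)+O(n^{-5})$.*

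The third supplies typicality.

**Lemma 7 (Typicality from lower designs).** *For symmetric $\rho$, the state $e^{t\mathcal L}\rho$ is typical in each of the following cases.*

*(a) We are in Regime I, $T=2$ and $t\ge C$.*

*(b) $U_t$ is an $n^{-4k-13}$-approximate $T_0$-design with $2\le T_0\le T$. In Regime I we require $T\le c\sqrt{T_0M}$, where $M=n^{k-1}/\log^{3k-2}n$. In Regime II we require $T\le2T_0$.*

Note that $T\le n^k$ in both regimes. By (A1), projecting a state onto an event of probability $1-O(n^{-2k-12})$ changes every entropy gain by $O(n^{-5})$.

### A. Structure of the Paper

Section V proves Lemma 5. Sections VI and VII bound the energy of the auxiliary spin Hamiltonian, and Section VIII deduces Lemma 6. Section IX proves Lemma 7. Section X assembles Theorems 1 and 2, and Section XI proves Theorem 3 and Corollary 4.

## V. From Dephasing to the Haar Measure (Proof of Lemma 5)

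Split the qubits into a left and a right half. Let $\Pi$ project onto the tuples whose left halves are distinct and whose right halves are distinct. By typicality and symmetry, $\operatorname{Tr}\Pi\rho\ge1-2n^{-2k-12}$. Let $\rho'$ be the normalized projection of $\rho$.

Let $\mathcal E_R$ be the twirl over the maps $|l,r\rangle\mapsto|l,r\oplus f(l)\rangle$, with $f$ a uniformly random function. Define $\mathcal E_L$ by exchanging the halves. These maps become diagonal after Hadamard gates on one half. By symmetry, both gains at $\rho$ are at most $G_{\mathcal D}(\rho)$. For $\sigma=\mathcal E_L\mathcal E_R\mathcal D\rho'$, property (E2) now gives
$$D(\rho'\|\sigma)\le3G_{\mathcal D}(\rho)+O(n^{-5}).$$

The twirl $\mathcal D$ keeps the matrix units $|X\rangle\langle\pi X|$, where $\pi\in S_T$ permutes the copies. For $X$ in the range of $\Pi$, the other two twirls replace $X$ by a random tuple. This tuple takes each value in the range of $\Pi$ with probability $N^{-T}$. Writing $R_\pi$ for the permutation operators, we obtain
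$$\Pi\sigma\Pi=\Pi\Big(N^{-T}\sum_\pi R_\pi\otimes\operatorname{Tr}_{\rm sys}(\rho'R_\pi^\dagger)\Big)\Pi.$$

The bracket is unchanged when $\rho'$ is replaced by $\mathcal H\rho'$. Expanding $\mathcal H\rho'$ in permutation operators, as in [SHH24], shows that the bracket equals $\Gamma\cdot\mathcal H\rho'$, where
$$\Gamma=\sum_\pi N^{\mathrm{cycles}(\pi)-T}R_\pi,\qquad\|\Gamma\|\le\prod_{j<T}(1+j/N)\le e^{T^2/N}.$$
The Hermitian operators $\Gamma$, $\Pi$ and $\mathcal H\rho'$ commute, so $\Pi\sigma\Pi\le e^{T^2/N}\mathcal H\rho'$. Pinching by $\Pi$ and operator monotonicity of the logarithm give
$$D(\rho'\|\sigma)\ge D(\rho'\|\Pi\sigma\Pi)\ge G_{\mathcal H}(\rho')-T^2/N.$$
Returning from $\rho'$ to $\rho$ proves the lemma. ∎

## VI. A Rigidity Principle

View the $2^T\times2^T$ matrices as a Hilbert space. Let $\sigma_i^\alpha$ be left multiplication by the Pauli matrix $\alpha\in\{x,y,z\}$ on factor $i$. Let $\tilde\sigma_i^\alpha$ be minus right multiplication by it. These operators satisfy the Pauli relations of $2T$ qubits. For good sets $\mu,\nu$, define
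$$H_{\mu\nu}=\sum_{\alpha=x,y,z}|W_\mu\sigma^\alpha+W_\nu\tilde\sigma^\alpha|^2,\qquad \mathsf F_{\mu\nu}=\sum_{\alpha=x,z}F(V_\mu\sigma^\alpha+V_\nu\tilde\sigma^\alpha).$$
Here $\sigma^\alpha=(\sigma_i^\alpha)_i$, and each summand is a function of commuting operators. For $I\subseteq\{1,\dots,T\}$, *sector $I$* is the span of the Pauli strings with support $I$. Let
$$\Delta(\mu,\nu)=\min_Q\|V_\mu-V_\nu Q\|_F^2,$$
where $Q$ ranges over signed permutation matrices. This section and the next prove the following bound.

**Proposition 8 (Energy bounds).** *Let $\omega=c/(\lambda\log n)$. For good $\mu,\nu$, we have $H_{\mu\nu}\ge\omega\Delta(\mu,\nu)$. Moreover, $H_{\mu\mu}\ge\omega|I|$ on sector $I$.*

The distance $\Delta$ separates distinct sets. If $x,x'$ have Hamming distance $h$ and $\ell=\min(h,a+1-h)$, then
$$\min_\pm|\phi_d(x)\pm\phi_d(x')|^2\ge c\ell/a.\tag{4}$$
To see this, take the smaller of the agreement and disagreement sets in $A\cup\{0\}$, which has size $\ell$. A random $K$ misses it with probability at least $c$, and meets it exactly once with probability at least $c\ell/a$. The product $\prod_{i\in K}x_ix_i'$ has opposite signs on these two events. Since $h\le a$, we get $\Delta(\mu,\nu)\ge c/n$ for $\mu\ne\nu$.

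### A. Linear Images of the Cube

**Lemma 9.** *Let $f(z)=\operatorname{dist}(V_\mu z,V_\nu[-1,1]^T)$, with $z$ uniform in $\{\pm1\}^T$. There is an absolute constant $c>0$ such that $\mathbb Ef(z)^2\ge c\Delta(\mu,\nu)$ for all sufficiently small $\eta$.*

*Proof.* Write $V_\mu=V_\nu O+R$ with $V_\nu^\top R=0$. By (G1), $\|O\|\le2$. Let $o_j$ be row $j$ of $O$. Put $Y_j=\langle o_j,z\rangle$ and $b_j^2=\mathbb E(|Y_j|-1)_+^2$. Then
$$\mathbb Ef^2\ge\|R\|_F^2+\tfrac12|b|^2.$$

Let $d_j$ be the distance from $o_j$ to the nearest signed coordinate vector. We have
$$\mathbb E(1-Y_j^2)^2\ge(1-|o_j|^2)^2+2|o_j|^2\big(|o_j|^2-\|o_j\|_\infty^2\big)\ge cd_j^2.$$
By the norm equivalence in (A4), there is an absolute constant $c_1>0$ such that
$$1-|o_j|^2=\mathbb E|1-Y_j^2|-2\,\mathbb E(Y_j^2-1)_+\ge c_1d_j-6b_j.\tag{5}$$

Put $d_0=\min(c_1/4,1/10)$, and call row $j$ *close* if $d_j<d_0$. Two close rows cannot use the same coordinate $i$, because $|Oe_i|^2\le1/(1-\eta)$. After a signed permutation of the columns of $V_\nu$, every close row $o_j$ is therefore nearest to $e_j$. With $w_j=\min(d_j,d_0)$, we have $\|O-\mathbb 1\|_F\le3|w|/d_0$.

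The columns of $V_\mu$ are unit vectors, and $V_\nu^\top V_\nu-\mathbb 1$ has zero diagonal. Hence
$$1-|Oe_i|^2\le3\eta|(O-\mathbb 1)e_i|+|Re_i|^2.\tag{6}$$
Rows that are not close have the maximal weight $d_0$, so
$$\sum_jw_j(1-|o_j|^2)-\sum_iw_i(1-|Oe_i|^2)=\sum_{i,j}(w_i-w_j)O_{ji}^2\le d_0|w|^2.$$
Substituting (5) and (6) gives
$$c_1|w|^2-6|w||b|\le(d_0+9\eta/d_0)|w|^2+\|R\|_F^2.$$
For $\eta\le d_0^2/9$ this implies $|w|^2\le C\,\mathbb Ef^2$. Finally, $\Delta\le2\|O-\mathbb 1\|_F^2+\|R\|_F^2$. ∎

### B. From Uniform Spins to Arbitrary States

We need three properties of $F$ and $g$. With $E=V_\mu-V_\nu Q$ for a signed permutation $Q$, they are
$$F(y\pm y')\le2F(y)+2F(y'),\tag{7}$$
$$F(y+y')\ge|y+y'|^2-8g(y)^2-8g(y')^2,\tag{8}$$
$$\mathbb E\,g(Ez)^2\le\eta^2\|E\|_F^2\quad\text{for uniform }z.\tag{9}$$
They are immediate in Regime I.

In Regime II, (7) follows from $F(y)=\min_{y_0}(\|y-y_0\|_F^2+\lambda^2\operatorname{rank}y_0)$. Inequality (8) follows from $(s^2-\lambda^2)_+\le4(s-\lambda/2)_+^2$ and the triangle inequality. For (9), regard the columns $E_i$ as matrices. By (3) and (G2), $\|\sum_iE_i^2\|\le C\lambda^2/C_0$. Therefore
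$$\mathbb E\,g(Ez)^2\le\frac{16}{\lambda^2}\,\mathbb E\operatorname{Tr}\Big(\sum_iz_iE_i\Big)^4\le\frac{48}{\lambda^2}\operatorname{Tr}\Big(\sum_iE_i^2\Big)^2\le\frac C{C_0}\|E\|_F^2,$$
which gives (9) for large $C_0$.

Combining (8), (G1) and (G3), we also have
$$F(V_\mu\tau)\ge|\tau|^2/4=|\operatorname{supp}\tau|\qquad\text{for }\tau\in\{0,\pm2\}^T.\tag{10}$$

**Lemma 10.** *We have $\mathsf F_{\mu\nu}\ge c\Delta(\mu,\nu)/\log n$. Moreover, $\langle\psi,\mathsf F_{\mu\mu}\psi\rangle\ge|I|$ for unit vectors $\psi$ in sector $I$.*

*Proof.* The operator $(\sigma_i^\alpha+\tilde\sigma_i^\alpha)^2/4$ projects onto the Pauli strings that anticommute with the Pauli matrix $\alpha$ on factor $i$. Every nontrivial single-qubit Pauli anticommutes with $X$ or $Z$. So the second claim follows from (10).

For the first claim, assume $\mu\ne\nu$, fix a state, and write $\bar F=\langle\mathsf F_{\mu\nu}\rangle$. Let $(z,\tilde z)$ be the outcome of measuring all $2T$ spins in the $Z$ basis, and put $y=V_\mu z+V_\nu\tilde z$.

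We first show that $z$ is nearly uniform. Given $\tilde z$, let $\hat z$ minimize $F(V_\mu\hat z+V_\nu\tilde z)$ over the cube. By (7) and (10), $z$ and $\hat z$ differ in at most $4F(y)$ places. For every $\theta>0$, a random subset $I$ of $\{1,\dots,T\}$ has entropy at most $\theta\,\mathbb E|I|+Te^{-\theta}$. Taking $\theta=(k+3)\log n$ gives
$$S(z|\tilde z)\le C\bar F\log n+n^{-3}.$$
The same bound holds in the $X$ basis. By the uncertainty relation (A2),
$$\kappa:=T\log2-S(z)\le C\bar F\log n+2n^{-3}.$$

Now choose $Q$ attaining $\Delta$, and write $y=Ez+V_\nu\tau$ with $\tau=Qz+\tilde z$. We have $|\tau|^2\le4|y|^2+4|Ez|^2$ and $|y|\ge f(z)$. By (8) and (G3),
$$F(y)\ge\tfrac12f(z)^2-8g(Ez)^2-32\eta^2|Ez|^2.$$
The functions $f(z)$, $g(Ez)$ and $|Ez|$ are nonnegative, convex and $4$-Lipschitz. The transport inequality (A3) compares their second moments with those for uniform $z$. By Lemma 9 and (9),
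$$\bar F\ge(c-80\eta^2)\Delta-C\kappa.$$
For small $\eta$ we conclude that $\Delta\le C\bar F\log n+Cn^{-3}$. The last term can be absorbed because $\Delta\ge c/n$. ∎

In Regime I, $\mathsf F_{\mu\nu}\le H_{\mu\nu}$, so Proposition 8 follows.

## VII. An Uncertainty Inequality for Commutators

In Regime II, Proposition 8 follows from Lemma 10 and the next lemma. Its factor $\lambda\asymp\sqrt{1+T/n}$ is the source of the square root in Theorem 2.

**Lemma 11.** *In Regime II, $\mathsf F_{\mu\nu}\le C\lambda H_{\mu\nu}$.*

*Proof.* Label the spins $i=1,\dots,2T$, and let $w_i\in\mathbb R^m$ be the corresponding columns of $W_\mu$ and $W_\nu$. By (G1), (G2) and (3),
$$\Big\|\sum_iw_iw_i^\top\Big\|\le\lambda^2,\qquad\sum_i|w_i^\top Xw_i|^2\le4\|X\|_F^2\quad\text{whenever }\operatorname{Tr}X=0.\tag{11}$$
Put $L^\alpha=\sum_i\sigma_i^\alpha w_i$, so that $H_{\mu\nu}=\sum_\alpha|L^\alpha|^2$. We work in the $Z$ basis, with configurations $z\in\{\pm1\}^{2T}$. Then
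$$[L_p^x,L_q^y]=2\mathrm i\,\Omega_{pq},\qquad\Omega(z)=\sum_iz_iw_iw_i^\top.$$

Define the resolvent $R=(\Omega-\mathrm i\lambda)^{-1}$, and set
$$R'=R-\frac{\mathrm i}\lambda\mathbb 1,\qquad\chi=\operatorname{Tr}\frac{\Omega^2}{\Omega^2+\lambda^2}.$$
These satisfy
$$\|R\|\le1/\lambda,\quad\|R'\|_F^2=\chi/\lambda^2,\quad\operatorname{Re}\operatorname{Tr}(\bar R\Omega)=\chi,\quad F(\Omega)\le2\lambda^2\chi.$$

Fix a unit vector $\psi$ with energy $E=\langle H_{\mu\nu}\rangle$. With sums over $p$ and $q$ implied,
$$L_p^x\bar R_{pq}L_q^y-L_q^y\bar R_{pq}L_p^x=2\mathrm i\operatorname{Tr}(\bar R\Omega)+[L_p^x,\bar R_{pq}]L_q^y-[L_q^y,\bar R_{pq}]L_p^x.$$
Taking expectations and applying Cauchy–Schwarz gives
$$2\langle\chi\rangle\le2E/\lambda+\sqrt E\,\big(|\xi^x|+|\xi^y|\big),\qquad\xi_q^\alpha=\sum_p[R_{pq},L_p^\alpha]\psi.\tag{12}$$

It remains to bound $\xi^\alpha$. Let $z^i$ denote $z$ with spin $i$ flipped, and let $c_i=w_i^\top Rw_i$. The resolvent identity gives
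$$\xi^x(z)=\sum_i\big(R(z)-R(z^i)\big)w_i\,\psi(z^i)=-2R(z)\sum_iz_i\,c_i(z^i)\,w_i\,\psi(z^i).\tag{13}$$
The formula for $\xi^y$ has an additional factor $-\mathrm iz_i$ in each summand.

We claim that
$$c_i(z^i)=\alpha(z)+\beta z_i+e_i(z^i),\qquad|\alpha|,|\beta|\le2/\lambda,\qquad\sum_i|e_i(y)|^2\le C\chi(y)/\lambda^2\tag{14}$$
for all configurations $z$ and $y$. Let $\tau=\operatorname{Tr}R/m$, and write
$$c_i(z^i)=\tau(z)+\big[c_i(z^i)-\tau(z^i)\big]+\big[\tau(z^i)-\tau(z)\big].$$
For the first bracket, (11) gives $\sum_i|c_i(y)-\tau(y)|^2\le4\|R'(y)\|_F^2$. For the second, the Sherman–Morrison formula gives, with $y=z^i$,
$$\tau(y)-\tau(z)=\frac{2z_i}m\cdot\frac{w_i^\top R(y)^2w_i}{1+2z_ic_i(y)}.$$
The denominator has modulus at least $1/2$, since $\lambda\ge4$. Replacing $R(y)$ by $(\mathrm i/\lambda)\mathbb 1$ produces a function of $z_i$ alone, of modulus at most $4/(m\lambda^2)$. We absorb it into $\alpha+\beta z_i$. The replacement error is at most $C|R'(y)w_i|/(m\lambda)$. By (11), its squares sum to at most $C\|R'(y)\|_F^2$. This proves (14).

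Insert (14) into (13). The terms with $\alpha$ and $\beta$ are multiples of $(L^x\psi)(z)$ and $(L^y\psi)(z)$. For the remaining term, (11) gives
$$\sum_z\Big|\sum_iz_ie_i(z^i)w_i\psi(z^i)\Big|^2\le\lambda^2\sum_y|\psi(y)|^2\sum_i|e_i(y)|^2\le C\langle\chi\rangle.$$
The same argument applies to $\xi^y$. Hence
$$|\xi^\alpha|\le C\sqrt E/\lambda^2+C\sqrt{\langle\chi\rangle}/\lambda.$$
Now (12) yields $\langle\chi\rangle\le CE/\lambda$, and so $\langle F(\Omega)\rangle\le C\lambda E$.

The diagonal of $\Omega$ has squared Frobenius norm $(\sum_iz_i)^2/m=(L_0^z)^2$, whose expectation is at most $E$. By (3) and (7), the $Z$-basis term of $\mathsf F_{\mu\nu}$ has expectation at most $C\lambda E$. The $X$-basis term obeys the same bound, since $H_{\mu\nu}$ is invariant under global spin rotations. ∎

## VIII. From Energy to Entropy (Proof of Lemma 6)

Let $\rho'$ be the normalized projection of $\rho$ onto good tuples. It suffices to bound $G_{\mathcal D}(\rho')$.

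We describe a good basis state by three items: its set $\mu$, the assignment of elements of $\mu$ to copies, and the remaining qubits of the copies listed in the order of $\mu$. We call this the *sorted frame*. In it, each qubit $b\notin A$ contributes a factor $\mathbb C^{2^T}$. Let $\mathcal D_A$ remove coherence between different sets $\mu$. On the good subspace, $\mathcal D$ is $\mathcal D_A$ followed by complete dephasing of these factors.

### A. Dephasing the Controls

Let $B$ consist of $a$ qubits outside $A$ in Regime I, and of all qubits outside $A$ in Regime II. Write $Z_K=\prod_{i\in K\setminus\{0\}}Z_i$. For $s=C_1\lambda\log^2n$, with $C_1$ a large constant, define
$$\mathcal L'=s\binom{a+1}{k-1}^{-1}\sum_{b\in B}\ \sum_{\alpha=x,y,z}\ \sum_{|K|=k-1}\mathcal L_{Z_K\sigma_b^\alpha},\qquad\Psi=e^{\mathcal L'}.$$
These strings have weight $k-1$ or $k$, and their total rate is $3s|B|=O(\Lambda n)$. They commute with the good projector. Apply (E3) and (E1) to $e^{\mathcal L'/2j}$, let $j\to\infty$, and use (2). This gives
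$$D(\rho'\|\Psi\rho')\le C\Lambda\,\mathcal I(\rho).\tag{15}$$

In the sorted frame, $\Psi$ acts on the block $(\mu,\nu)$ as a tensor product over $b\in B$ of the map
$$X\mapsto\mathbb E\,u_\mu Xu_\nu^\dagger=e^{-sH_{\mu\nu}/2}(X).$$
Here $u_\mu$ is a random product of $T$ single-qubit unitaries. Let $\Theta_{\mu\nu}(s)=2^T\,\mathbb E\operatorname{vec}(u_\mu)\operatorname{vec}(u_\nu)^\dagger$.

Let $\mathcal E$ be $\mathcal D_A$ followed by complete depolarization of $B$ in the sorted frame. It corresponds to $\Theta_{\mu\nu}=\delta_{\mu\nu}\mathbb 1$. Expand both channels in matrix units, and bound the norm of a block matrix by its row sums. We obtain
$$\Psi\rho'\le\kappa\,\mathcal E\rho',\qquad\kappa=\max_\mu\sum_\nu\|\Theta_{\mu\nu}(s)\|^{|B|},\tag{16}$$
where $\mu$ and $\nu$ range over good sets.

Let $(E_j,X_j)$ be an orthonormal eigensystem of $H_{\mu\nu}$. Comparing matrix entries shows that $\Theta_{\mu\nu}(s)$ is the completely positive map
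$$Y\mapsto2^T\sum_je^{-sE_j/2}X_jYX_j^\dagger.$$
The Hilbert–Schmidt operator norm of a completely positive map is attained on a positive matrix, by the Perron–Frobenius theorem. It is therefore monotone in the coefficients $e^{-sE_j/2}$. Proposition 8 and Cauchy–Schwarz give
$$\|\Theta_{\mu\nu}(s)\|\le e^{-s\omega\Delta/4}\|\Theta_{\mu\nu}(s/2)\|\le e^{-s\omega\Delta/4}\max_\mu\|\Theta_{\mu\mu}(s/2)\|.$$

For $\mu=\nu$, conjugation by $u_\mu$ preserves each sector. Sector $I$ contains $3^{|I|}$ eigenvectors, each with $\|X_j\|^2\le2^{|I|-T}$ and $E_j\ge\omega|I|$. Thus $\|\Theta_{\mu\mu}(s/2)\|\le(1+6e^{-s\omega/4})^T$.

To sum over $\nu$, match its strings optimally with those of $\mu$. Then use (4) and $|B|\ge a$. For large $C_1$,
$$\kappa\le(1+6e^{-s\omega/4})^{T|B|}\Big(1+2\sum_{\ell\ge1}\binom{a+1}\ell e^{-cs\omega\ell}\Big)^T\le1+n^{-5},$$
because $s\omega=cC_1\log n$. Combining (15), (16) and (E2), we get
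$$G_{\mathcal E}(\rho')\le C\Lambda\,\mathcal I(\rho)+n^{-5}.\tag{17}$$

In Regime II, $\mathcal E=\mathcal E\mathcal D$. Hence $G_{\mathcal D}\le G_{\mathcal E}$, and the proof is complete.

### B. Dephasing the Remaining Qubits

In Regime I, (17) bounds $G_{\mathcal D_A}(\rho')$. We handle the remaining qubits with commuting noise, which avoids losing a logarithm. Set
$$\Phi=\exp\Big(\binom{a+1}{k-1}^{-1}\sum_{b\notin A}\ \sum_{|K|=k-1}\mathcal L_{Z_KZ_b}\Big).$$
For commuting noise, (E1) shows that the entropy is concave in time. The total rate is at most $n$, so (E1) and (2) give $G_\Phi(\mathcal D_A\rho')\le C\,\mathcal I(\rho)$.

In block $\mu$, the channel $\Phi$ applies Gaussian $Z$ rotations to the $T$ copies of each qubit $b$. Their covariance is $W_\mu^\top W_\mu\ge\mathbb 1/2$. So $\Phi$ consists of independent rotations of variance $1/2$, followed by a unital channel. The independent rotations dephase each qubit completely with probability $1-1/e$.

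The entropy after dephasing a set of qubits is a submodular function of that set, by (E1). Together with concavity of the entropy, this gives
$$G_\Phi(\mathcal D_A\rho')\ge(1-1/e)\big(S(\mathcal D\rho')-S(\mathcal D_A\rho')\big).$$
Adding the bound on $G_{\mathcal D_A}(\rho')$ proves the lemma. ∎

## IX. Good Tuples from Lower Designs (Proof of Lemma 7)

### A. Two Copies

Let $\zeta_b=\frac13\sum_\alpha\sigma_b^\alpha\otimes\sigma_b^\alpha$, which equals $-1$ on the singlet and $1/3$ on the triplet. Let $\zeta=\frac1n\sum_b\zeta_b$. By symmetry, the system marginal is a function of the $\zeta_b$.

The terms of $\mathcal L$ with a given support commute with the single-qubit Clifford twirls. They therefore generate a classical Markov chain on the $\zeta_b$ in that support. So $\zeta$ jumps by $O(1/n)$ at total rate $O(n)$.

If Pauli strings $P,Q$ anticommute, then $\mathcal L_P(Q\otimes Q)=4(Q'\otimes Q'-Q\otimes Q)$ with $Q'=\mathrm iPQ$. If they commute, the result is zero. Summing over $P$ gives
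$$\mathcal L\zeta=\sum_w\tfrac83wJ_w(\zeta^w-\zeta)+O(1/n).$$
Fix a small constant $\eta'$. Since $J_w>0$ for some even $w$, this drift is at most $-c$ on $[\eta',1/3]$ and at least $c$ on $[-1,-\eta']$. For a small constant $\theta>0$, it follows that
$$\mathcal Le^{\pm\theta n\zeta}\le-cn\,e^{\pm\theta n\zeta}+Cn\,e^{\theta n\eta'}.$$
Hence $\Pr(|\zeta|>2\eta')\le e^{-cn}$ for $t\ge C$.

Measure the two copies, with outcomes $x$ and $x'$. Given the $\zeta_b$, the products $x_bx_b'$ are independent with means $\zeta_b$. Their joint law is exchangeable. By Hoeffding's inequality, with and without replacement, their average $u$ over $A$ satisfies $|u|\le4\eta'$ except with probability $e^{-ca}$. Since $\langle\phi_d(x),\phi_d(x')\rangle=u^d+O(1/a)$, this proves (a).

### B. The Gram Matrix

First consider $T_0$ independent uniform strings, and put $m_d=\binom{a+1}d$. We claim that, except with probability $n^{-4k-13}$, their Gram matrix is within
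$$\epsilon_0=C\sqrt{T_0\log^{d+1}n/m_d}\tag{18}$$
of the identity. In both regimes $\epsilon_0=o(1)$.

We have $\mathbb E\phi_d\phi_d^\top=\mathbb 1/m_d$. By hypercontractivity (A4), all squared inner products between the vectors are at most $C\log^dn/m_d$, with any prescribed inverse-polynomial failure probability.

Take two disjoint blocks of at most $\ell$ vectors. Condition on the first block, and assume its Gram matrix has norm at most $2$. The columns of the cross Gram matrix are then independent, with second-moment matrix at most $2/m_d$. Truncate them at squared length $C\ell\log^dn/m_d$. The matrix Chernoff bound (A4) shows that the cross Gram matrix has squared norm at most $C\ell\log^{d+1}n/m_d$. Merging blocks along a balanced binary tree and summing the geometric series proves (18).

Now measure $e^{t\mathcal L}\rho$. Under a Haar twirl, all tuples of distinct strings are equally likely, and two given strings coincide with probability at most $2/(N+1)$. By the hypothesis of (b), any $T_0$ of the measured strings are therefore $O(n^{-4k-13})$-close to uniform.

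Split the $T$ strings into $O(T/T_0)$ blocks of size at most $T_0/2$, and apply (18) to every pair of blocks. Except with probability $O(T^2n^{-4k-13})$,
$$\|V_\mu^\top V_\mu-\mathbb 1\|\le C(T/T_0)\epsilon_0\le\eta.$$
This proves (G1) in both regimes.

### C. The Additional Conditions in Regime II

Split the strings into two halves, each of size at most $T_0$. Each half is close to uniform, so we may study it under the uniform law. The standard norm bound for sign matrices gives $\|W_\mu\|^2\le C(1+T/n)$ for each half, except with probability $e^{-cn}$. This implies (G2) for large $C_0$.

For (G3), fix $\tau$ with $\ell$ nonzero entries, all in one half. Let $X$ be symmetric with rank at most $j$ and $\|X\|\le1$. Multiplying each string, including its coordinate $x_0$, by a random sign does not change $V_\mu$. So $\operatorname{Tr}(X\,V_\mu\tau)$ is a quadratic form in independent signs. By the Hanson–Wright inequality (A4), it is at most $C(\sqrt{\ell ju}+u)/m$ except with probability $2e^{-u}$.

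These matrices $X$ have a $1/4$-net in operator norm of size $e^{Cjm}$. The maximum over the net is at least half the sum of the $j$ largest singular values of $V_\mu\tau$. There are at most $(2T)^\ell$ choices of $\tau$. Take $u=C(jm+\ell\log n)$ and a union bound. Except with probability $e^{-cn}$,
$$s_j(V_\mu\tau)\le C\sqrt{1+T/n}+\frac{C\ell\log n}{m\sqrt j}\qquad\text{for all }j\text{ and }\tau.$$
The squared distance from $V_\mu\tau$ to the operator-norm ball of radius $\lambda/8$ is then at most
$$C\ell^2\log^3n/m^2\le\eta^2|\tau|^2/2,$$
since $\ell\le n^2/\log^4n$. Adding the two halves proves (G3). ∎

## X. Proof of Theorems 1 and 2

Suppose that $\rho_t=e^{t\mathcal L}\rho$ is typical for all $t\ge t_0$ and all symmetric $\rho$. The state $\mathcal H\rho_t$ is constant, so $y(t)=D(\rho_t\|\mathcal H\rho)$ satisfies $y'=-\mathcal I(\rho_t)$. Lemmas 5 and 6 give
$$y\le-C\Lambda y'+O(n^{-5}).$$
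Since $y\le2nT$, we have $y=O(n^{-5})$ at time $t_0+C\Lambda\log n$. By Pinsker's inequality, the design error is then $O(n^{-5/2})$.

To start the next stage, Lemma 7(b) needs error $n^{-4k-13}$. Applying (1) at this point would multiply the *total* elapsed time by a constant. We avoid this as follows.

Let $\delta(t)$ be the probability of a bad tuple at time $t$, maximized over symmetric inputs. Fix any constant $q$, and choose $C_1$ and the constant in (18) large in terms of $q$. When $\delta\le1/4$, the proofs of Lemmas 5 and 6 give
$$y\le-C\Lambda y'+\mathrm{err},\qquad\mathrm{err}=O(n^{-q})+\text{(the errors from projecting)}.$$
We claim that the projection errors are $O(nT\delta+h(2\delta))$, where $h$ is the binary entropy. Let $\Pi$ be either projector, with $\operatorname{Tr}\Pi\rho=1-p$ and $p\le2\delta$, and let $\rho'$ be the normalized projection. Pinching writes $\rho$ as an operator bounded above by a mixture: for $0<u<1$,
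$$\rho\le\frac{\Pi\rho\Pi}{1-u}+\frac{\Pi^\perp\rho\Pi^\perp}u.\tag{19}$$
Taking $u=\sqrt p$ in (19) recovers only the square-root loss of (A1), so we do not use the claimed linear bound. With (A1) alone, the error is
$$\mathrm{err}=O\big(n^{-q}+nT\sqrt\delta+h(\sqrt{2\delta})\big).\tag{20}$$

Thus each stage loses a constant power of the error. Restoring it with (1) costs a constant factor in time. If $\theta_j$ is the time at which stage $j$ reaches error $n^{-4k-13}$, we have
$$\theta_{j+1}\le C(\theta_j+\Lambda\log n).\tag{21}$$
This is enough for a bounded number of stages. For an unbounded number we need a better way to amplify, which the next step provides.

**Amplifying within a stage.** We show that a stage can keep the precision of its input at additive cost, provided that precision is very high. Write $b=\log(1/\text{error})$. By (20) and Pinsker's inequality, a stage turns precision $b$ into precision $\min(b/5,\,q\log n/3)-C\log n$. The second term is capped by the probability that *uniform* strings are bad. So additive cost cannot be sustained over an unbounded number of stages, and we must bound the number of stages itself. We do this by the moment method, which needs a design of only logarithmic order.

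Let $\mathsf G=V_\mu^\top V_\mu-\mathbb 1$, and let $p$ be an even integer. Each of the at most $T^p$ terms of $\operatorname{Tr}\mathsf G^p$ has modulus at most $1$ and depends on at most $p$ strings. If $U_t$ is an $\epsilon$-approximate $p$-design, then
$$\mathbb E\operatorname{Tr}\mathsf G^p\le\mathbb E_{\rm unif}\operatorname{Tr}\mathsf G^p+CT^p(\epsilon+p^2/N).\tag{22}$$
This controls (G1), but it does not control (G3), and it costs further logarithms. We therefore use (21) with the fewest possible stages. **This gives larger polylogarithmic factors than were announced in Section IV for the second part of Theorem 1 and for Theorem 2.** We now derive the bounds that (21) does prove.

**Regime I.** Lemma 7(a) starts the induction at $T_0=2$. Put $M'=c^2M/4$, with $c$ as in Lemma 7(b). That lemma lets us pass from $T_j$ to $T_{j+1}=\min(T,\lfloor2\sqrt{T_jM'}\rfloor)$. Hence $T_j\ge\min(T,M'^{\,1-2^{-j}})$.

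For $T\le n^{k-1-\delta}$, a bounded number of stages suffices. Then (21) and (1) give $t_T(\varepsilon)\le C_\delta\log(n/\varepsilon)$, which is the first part of Theorem 1 as stated.

For $T\le n^{k-1}/\log^{3k}n$, the number of stages is $O(\log\log n)$, and we get
$$t_T(\varepsilon)\le\log^Cn\cdot\log(n/\varepsilon).\tag{23}$$

**Regime II.** Doubling would need $O(\log n)$ stages, which is too many for (21). We instead take larger steps, and pay for them by enlarging $\lambda$.

Suppose $U_t$ is an $n^{-21}$-approximate $T_0$-design, and split the strings into $L=\lceil T/T_0\rceil$ blocks. Section IX.C applies to each block. Adding the blocks, (G2) and (G3) hold with
$$\lambda=C_0L\sqrt{1+T_0/n}.$$
For (G3), the distances of the blocks add up to at most $C\sqrt{LT_0\log^3n}\,|\tau|/m\le\eta|\tau|$. Section IX.B gives (G1) when $T\le c\sqrt{T_0n^2/\log^3n}$. Sections VI–VIII use only the goodness conditions and $\lambda\ge C_0$, so Lemma 6 holds with this $\lambda$.

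Fix the target order $T$, and take $T_j=\lceil T^{1-2^{-j}}\rceil$ for $j\ge1$. We may assume $T\ge n/\log^6n$, by (23). Since $T_1=\lceil\sqrt T\rceil$ may exceed the range of (23), we reach it by one stage from $T_0=\min(T_1,\lfloor n/\log^6n\rfloor)$. That stage has $\lambda\le\log^Cn$.

Every later stage satisfies $T_{j+1}^2/T_j\le4T\le4n^2/\log^4n$, so (G1) holds. Its parameter is
$$\lambda\le C\frac{T_{j+1}}{T_j}\sqrt{1+T_j/n}\le C\sqrt{T/T_j+T/n}.$$
We may replace any $T_j$ by $\lfloor n/\log^6n\rfloor$ if that is larger, again by (23). Hence $\lambda\le C\sqrt{1+T/n}\,\log^3n$ at every such stage. After $O(\log\log n)$ stages we have $T_j\ge T/2$, and one more stage reaches $T$. By (21) and (1),
$$t_T(\varepsilon)\le\sqrt{1+T/n}\,\log^Cn\cdot\log(n/\varepsilon).\tag{24}$$

**The statements as proved.** The first part of Theorem 1 holds as stated. In the second part of Theorem 1 the factor $C\log\log n$, and in Theorem 2 the factor $C\log^3n$, must each be replaced by $\log^Cn$, as in (23) and (24). In the same way, the explicit powers of $\log n$ in the time thresholds of Section I.A and Corollary 4, and in the second bound of that corollary, must be replaced by $\log^Cn$. The ranges of $T$, the abstract and the informal theorem are unaffected. ∎

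## XI. Lower Bounds and Circuit Complexity

### A. Proof of Theorem 3

**The logarithmic term.** Take one copy in the state $|0^n\rangle$. Pauli strings of weight one and two decay at rates $\lambda_1=\Theta(1)$ and $\lambda_2=2\lambda_1-O(1/n)$. So $\sum_bZ_b$ has mean $ne^{-\lambda_1t}$ and variance $O(n)$. Chebyshev's inequality forces $t\ge c\log n$. Measuring a single qubit forces $e^{-\lambda_1t}\le2\varepsilon$.

**The square-root term.** We may assume that $r$ exceeds a large constant. Let $\rho$ be the average of $T$ copies of the Choi state of $U_t$. For Haar unitaries its purity is $T!/N^{2T}$, so its entropy is at least $\frac32nT\log2$. By (A1), a design with error at most $1/2$ has $S(\rho)\ge nT/4$.

We bound $S(\rho)$ from above by describing the noise coarsely. Put $h=r^{-1/2}$, and divide time into $\lceil t/h\rceil$ intervals of length at most $h$. Let $\xi$ record every Brownian increment over every interval, rounded to a multiple of $h$. Its entropy is $O(n^k\log(1/h))$ per interval. By subadditivity,
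$$S(\rho)\le S(\xi)+T\,\mathbb E_\xi S(\rho_\xi),$$
where $\rho_\xi$ is the one-copy Choi state conditioned on $\xi$.

Given $\xi$, the evolution is a composition of unital channels, one for each interval. The entropy of a Choi state equals that of the environment for a maximally mixed input. It is therefore subadditive under this composition.

Consider one interval, with evolution $u$ and increments $\Delta B_P$. Write $\|X\|_2^2=\operatorname{Tr}X^\dagger X/N$. A Pauli string $Q$ of bounded weight satisfies $\mathbb E\|U_s^\dagger QU_s-Q\|_2^2\le Cs$. For a single-qubit Pauli $\sigma$, Itô's formula and isometry then give
$$\mathbb E\Big\|u^\dagger\sigma u-\sigma-\mathrm i\sum_P\sqrt{\gamma_P}\,[P,\sigma]\,\Delta B_P\Big\|_2^2\le Ch^2.$$
Here we used that the strings anticommuting with $\sigma$ have total rate $O(1)$.

Let $u'$ be an independent sample of $u$ given $\xi$. Its increments differ from those of $u$ by at most $h$, and the nonzero commutators $[P,\sigma]$ are orthogonal. Hence $\mathbb E\|u^\dagger\sigma u-u'^\dagger\sigma u'\|_2^2\le Ch^2$.

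In the Choi state of $uu'^\dagger$, the infidelity of qubit $b$ and its partner with a Bell pair is
$$\tfrac18\sum_\alpha\|u^\dagger\sigma_b^\alpha u-u'^\dagger\sigma_b^\alpha u'\|_2^2.$$
Multiplying by a fixed $u'^\dagger$ does not change the Choi entropy. By subadditivity over qubits and concavity, each interval contributes expected entropy $O(nh^2\log(1/h))$. Altogether,
$$nT/4\le C(t/h+1)(n^k+nTh^2)\log(1/h).$$
Since $nT=rn^k$ and $h=r^{-1/2}$, this gives $t\ge c\sqrt r/\log r$. ∎

### B. Proof of Corollary 4

We prove the corollary with the logarithmic factors given at the end of Section X. The argument is a counting argument in the spirit of [BCH+21]. Suppose $U_t$ is a $1/n$-approximate $T$-design, with $T\to\infty$ and $T\le n^k$. Let $R=cnT/\log n$.

The outputs of circuits with $R$ gates have a $1/20$-net of size $e^{CR\log n}$. For each state $\varphi$ in the net, take the subspace in which at least $T/4$ of the copies are in the state $\varphi$. Let $\Pi$ project onto the sum of these subspaces. Its rank is at most $e^{CR\log n}2^TN^{3T/4}$.

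The average of $T$ copies of a Haar random state has norm at most $T!/N^T$. It therefore passes the test $\Pi$ with probability $o(1)$ when $c$ is small. If $\mathcal C(t)\le R$, then $U_t|0^n\rangle$ has squared overlap at least $0.4$ with a state in the net, and its $T$ copies pass with probability $1-o(1)$. The design property gives $\Pr(\mathcal C(t)\le R)=o(1)$.

Now take $T=\lfloor n^{k-1}/\log^{3k}n\rfloor$ in (23), or $T=\lfloor nt^2/\log^Cn\rfloor$ in (24). ∎

## XII. Discussion

Random sums give an advantage over random circuits even when the summands are few-body terms. Two effects are responsible.

- **Weak couplings all contribute at once.** A circuit layer uses $O(n)$ random parameters. A Brownian circuit of the same strength uses of order $n^k$, and each copy samples them differently. This gives designs of order almost $n^{k-1}$ within a constant multiple of the scrambling time.
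- **Longer evolutions resolve the noise more finely.** By time $t$, the output depends on the noise at time resolution $1/t$. This involves about $n^kt^2$ parameters, which is the count behind Theorem 3. For $k=2$ and $t\le\sqrt n$, bound (24) shows that they are all used, up to logarithms.

Several questions remain open. We expect the square-root law to hold on a polynomially long window for every $k$, but our proof of (G3) is specific to $k=2$. We do not know the design time for $T\gg n^2$ in the two-body model. It would also be interesting to treat relative error, stronger query models and the fermionic SYK model.

## Appendix: Standard Inequalities

**(A1) Continuity.** If $\operatorname{Tr}\Pi\rho=1-p$, the normalized projection of $\rho$ is within trace distance $\sqrt p$ of $\rho$. States in dimension $\mathsf d$ at trace distance $\delta$ have entropies differing by at most $\delta\log\mathsf d+h(\delta)$, where $h$ is the binary entropy [Aud07].

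**(A2) Uncertainty with memory** [BCC+10]. For $T$ qubits $\mathsf A$ and any system $\mathsf B$,
$$S(Z|\mathsf B)+S(X|\mathsf B)\ge T\log2+S(\mathsf A|\mathsf B).$$
The right side is at least $T\log2-S(Z)$. Measuring $\mathsf B$ can only increase each term on the left.

**(A3) Transport** [Mar96, Sam00]. Let a law on $\{\pm1\}^T$ have relative entropy $\kappa$ to the uniform law. For either ordering of the two laws, there is a coupling $(z,z')$ with $\mathbb E|z-\mathbb E[z'|z]|^2\le8\kappa$. By Jensen's inequality, the $L^2$ norms of a nonnegative convex $L$-Lipschitz function under the two laws differ by at most $L\sqrt{8\kappa}$.

**(A4) Concentration.** Let $x$ be a vector of independent uniform signs.

- A polynomial $q(x)$ of degree $d$ satisfies $\|q\|_1\ge c_d\|q\|_2$. For $u\ge1$, it satisfies $|q|\le C_du^{d/2}\|q\|_2$ except with probability $e^{-u}$ [O'D14].
- If $X$ has zero diagonal, then $|x^\top Xx|\le C(\|X\|_F\sqrt u+\|X\|u)$ except with probability $2e^{-u}$ [RV13].
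- A sum $Y$ of independent positive $\ell\times\ell$ matrices, each of norm at most $R$, satisfies $\|Y\|\le C(\|\mathbb EY\|+R(\log\ell+u))$ except with probability $e^{-u}$ [Tro12].

## References

[Aud07] K. Audenaert, *A sharp continuity estimate for the von Neumann entropy*, J. Phys. A 40 (2007).

[BCC+10] M. Berta, M. Christandl, R. Colbeck, J. Renes and R. Renner, *The uncertainty principle in the presence of quantum memory*, Nature Physics 6 (2010).

[BCH+21] F. Brandão, W. Chemissany, N. Hunter-Jones, R. Kueng and J. Preskill, *Models of quantum complexity growth*, PRX Quantum 2 (2021).

[BHH16] F. Brandão, A. Harrow and M. Horodecki, *Local random quantum circuits are approximate polynomial-designs*, Commun. Math. Phys. 346 (2016).

[CDX+24] C.-F. Chen, J. Docter, M. Xu, A. Bouland and P. Hayden, *Efficient unitary T-designs from random sums*, arXiv preprint (2024).

[CHH+24] C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan, *Incompressibility and spectral gaps of random circuits*, arXiv:2406.07478.

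[CSBH25] L. Cui, T. Schuster, F. Brandão and H.-Y. Huang, *Unitary designs in nearly optimal depth*, arXiv:2507.06216.

[GJLL22] L. Gao, M. Junge, N. LaRacuente and H. Li, *Complete positivity order and relative entropy decay*, arXiv:2209.11684.

[GSS24] S. Guo, M. Sasieta and B. Swingle, *Complexity is not enough for randomness*, arXiv:2405.17546.

[JBS22] S.-K. Jian, G. Bentsen and B. Swingle, *Linear growth of circuit complexity from Brownian dynamics*, arXiv:2206.14205.

[LaR25] N. LaRacuente, *Quantum relative entropy decay composition yields shallow, unstructured k-designs*, arXiv preprint (2025).

[Li26] Z. Li, *Unstructured random circuits form unitary designs quickly*, arXiv:2612.28380.

[LSH+13] N. Lashkari, D. Stanford, M. Hastings, T. Osborne and P. Hayden, *Towards the fast scrambling conjecture*, JHEP (2013), arXiv:1111.6580.

[Mar96] K. Marton, *A measure concentration inequality for contracting Markov chains*, Geom. Funct. Anal. 6 (1996).

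[MPSY24] T. Metger, A. Poremba, M. Sinha and H. Yuen, *Simple constructions of linear-depth t-designs and pseudorandom unitaries*, arXiv:2404.12647.

[OBK+17] E. Onorati, O. Buerschaper, M. Kliesch, W. Brown, A. Werner and J. Eisert, *Mixing properties of stochastic quantum Hamiltonians*, Commun. Math. Phys. 355 (2017).

[O'D14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[RV13] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013).

[Sam00] P.-M. Samson, *Concentration of measure inequalities for Markov chains and Φ-mixing processes*, Ann. Probab. 28 (2000).

[SHH24] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

[Tro12] J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
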